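# Steiner-Inverse: When Shortest Paths Migrate to Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

If we see a nearly shortest path between every two nodes of a network, but never a single edge cost, how cheaply can we connect $t$ given nodes? This question was raised as an open case of inverse decision-making with task migrations. We show that every class of undirected graphs falls into one of three regimes. With bounded treewidth, a polynomial-time method achieves the approximation ratio $(\log t)^{2+o(1)}$, and the exponent $2$ cannot be improved for approximate paths. With unbounded treewidth but an excluded minor, the best possible ratio lies between $\sqrt t/2$ and $O(t^{1-\epsilon})$. In every other class it is $\Theta(t)$. Bounded treewidth is therefore necessary and sufficient for this migration to have a subpolynomial loss. The lower bounds are information-theoretic, and the upper bounds need no prior on the costs.

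## 1 Introduction

**Task migrations.** Tong [1] asked whether query-decision pairs of one optimization task suffice to solve a different task on the same hidden model. That paper gives encouraging experiments for two contagion management tasks. It closes by asking for conditions under which a migration is manageable, and in particular whether shortest paths reveal minimum Steiner trees. Tong, Zhao and Samizadeh [2] then studied this last question directly. Both papers prove that a suitable hypothesis space contains a good predictor. Neither determines whether the source decisions carry enough information to find one.

**From paths to trees.** The obstacle is that very different costs can have the same shortest paths. In a grid, an L-shaped path is shortest both when horizontal edges are cheap and when vertical edges are cheap. The two cases call for different trees, and no amount of path data distinguishes them. A successful method must therefore return one tree that is good for all costs that explain the data.

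**Contribution.** We determine when such a tree exists. Suppose that the observed paths are $\alpha$-approximate for a fixed $\alpha\ge1$, and that there are $t$ terminals.

| Graph class | Best possible ratio |
|---|---|
| Bounded treewidth | at most $(\log t)^{2+o(1)}$ |
| Unbounded treewidth, some minor excluded (e.g., planar graphs) | between $\sqrt t/2$ and $O(t^{1-\epsilon})$ |
| No minor excluded | $\Theta(t)$ |

The first row is attained by a deterministic method, *Steiner-Inverse*, which never estimates a cost. For every $\alpha>1$, some class of bounded treewidth forces the ratio $\Omega(\log^2t)$. In contrast, fitting arbitrary consistent costs and then optimizing can lose a factor of about $t/2$ at treewidth two.

**Roadmap.** Sec. 2 formulates the problem. Sec. 3 presents Steiner-Inverse, its guarantee and the matching lower bound. Sec. 4 treats general graph classes, and Sec. 5 discusses what remains open. Proofs are in Appendix A and related works in Appendix B.

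## 2 Preliminaries

### 2.1 Stochastic graph model

Let $G=(V,E)$ be a known connected undirected graph with random nonnegative edge costs. Expected costs of paths and trees depend only on the vector $w\in\mathbb R_{\ge0}^E$ of mean costs, so we take $w$ as the hidden model. Let $d_w$ be the shortest-path distance. For a set $X\subseteq V$ of *terminals*, let $\mathrm{OPT}_w(X)$ be the least cost of a tree containing $X$.

### 2.2 Path-to-tree migration

A *sample* $\mathcal P$ consists of one path $P_{uv}$ for each unordered pair of distinct nodes. A cost vector $w$ is *$\alpha$-consistent* with $\mathcal P$ if
$$w(P_{uv})\le\alpha\, d_w(u,v)\qquad\text{for all }u\ne v .$$
Nothing else is assumed about how the paths relate to each other.

**Problem 1 (Path-to-Tree Migration).** Given $G$, $\mathcal P$ and $X$ with $|X|\le t$, output a possibly random tree $T$ containing $X$ such that
$$\mathbb E\,[w(T)]\le\rho\cdot\mathrm{OPT}_w(X)\qquad\text{for every $\alpha$-consistent }w .$$
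The *migration ratio* $\rho_\alpha(G,t)$ is the infimum of the values $\rho$ that some rule, with unlimited computation, achieves for all $\mathcal P$ and $X$. For a class $\mathcal G$, let $\rho_\alpha(\mathcal G,t)=\sup_{G\in\mathcal G}\rho_\alpha(G,t)$. We assume $t\ge4$ and $|X|\ge2$.

**Remark 1 (Random samples).** Our lower bounds hold with all of $\mathcal P$ revealed. Our upper bounds read only the paths between terminals, so they carry over to iid data. Suppose that source pairs follow a distribution $\mu$ and that the random target query satisfies $\Pr[\{u,v\}\subseteq X]\le\gamma\,\mu(uv)$. After $m$ independent source samples, some pair of terminals is unseen with probability at most $\gamma\sum_{uv}\mu(uv)(1-\mu(uv))^m\le\gamma|V|^2/m$.

**Remark 2 (Consistency is not enough).** Take a ladder with $t/2$ rungs and $X=V$, and let each sample path have the fewest possible edges. Two $1$-consistent vectors are "rails $1$, rungs $\varepsilon$" and "rails $\varepsilon$, rungs $1$". Every optimal tree for the first uses all rungs. Under the second, such a tree costs at least $t/2$, while the optimum tends to $1$ as $\varepsilon\to0$.

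### 2.3 Convex partitions and clusters

**Definition 1 (Hull).** The *hull* $H(A)$ of $A\subseteq X$ consists of $A$ and all nodes on the paths $P_{uv}$ with $u,v\in A$. A partition or coloring of a subset of $X$ is *convex* if its classes have pairwise disjoint hulls.

Nonempty hulls are connected, and $A\subseteq A'$ implies $H(A)\subseteq H(A')$. Hence restrictions and common refinements of convex partitions are convex.

Now suppose that $G$ has treewidth at most $k$, and put $b=4(k+1)$. Call the edges and the terminals *elements*, where a terminal is incident only with itself. There is a tree $\mathcal T$ of maximum degree three, whose leaves are the elements, with the following property: for each edge of $\mathcal T$, at most $k+1$ nodes of $G$ are incident with elements on both sides. To obtain it from a tree decomposition, hang each element on a bag containing it, duplicate bags to reduce degrees, and prune unused leaves. This takes polynomial time for fixed $k$ [3].

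**Definition 2 (Cluster and Hierarchy).** A *cluster* $R$ is a subtree of $\mathcal T$ with at most four edges of $\mathcal T$ leaving it. Let $X_R$ and $E_R$ be the terminals and the edges of $G$ among its elements. Let $S_R$ be the set of nodes incident with both an element in $R$ and an element outside $R$.

A *hierarchy* for $Y\subseteq X$ starts with $\mathcal T$ and recursively divides each cluster containing at least two terminals of $Y$ into two child clusters.

**Lemma 1.**

(a) We have $|S_R|\le b$. Suppose that a path of $G$ joins $u\in X_R$ to a terminal $v$, and that it uses an edge outside $E_R$ or $v\notin X_R$. Then some initial segment of the path uses only edges of $E_R$ and ends in $S_R$.

(b) Every $Y\subseteq X$ with $|Y|\ge2$ has a hierarchy with $O(\log|Y|)$ levels, computable in polynomial time.

## 3 Steiner-Inverse

The method replaces the unknown costs by a family of sets computed from the paths. It then builds a tree that crosses each of these sets rarely, using the reweighting scheme of Chazelle and Welzl [4]. A set *separates* two terminals if it contains exactly one of them.

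- **Hypothesis design.** Fix a hierarchy $\mathcal R$ for $X$ as in Lemma 1. A *local coloring* consists of a cluster $R\in\mathcal R$ and a convex coloring $\chi:X_R\to\{1,\dots,b\}$, extended by $0$ outside $X_R$. Let $\mathcal F$ be the family of all nonzero color classes of local colorings.
- **Training.** Give each set in $\mathcal F$ weight $1$, and let $Y=X$. While $|Y|\ge2$, choose distinct $u,v\in Y$ that minimize the total weight of the sets separating them. Record the pair $uv$, double the weights of those sets, and delete $u$ from $Y$.
- **Inference.** The recorded pairs form a spanning tree $\tau$ on $X$. Return any spanning tree of $\bigcup_{uv\in\tau}P_{uv}$.

The method does not need to know $\alpha$.

### 3.1 Approximation analysis

**Theorem 1.** For every $k$ there is a constant $c_k$ such that, on graphs of treewidth at most $k$, Steiner-Inverse runs in time $O(|V|^{c_k})$ and returns a tree $T$ with
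$$w(T)\le(1+\alpha)^{4k+4}\,c_k^{\,\log^*t}\,(\log t)^2\cdot\mathrm{OPT}_w(X)$$
for every $\alpha\ge1$ and every $\alpha$-consistent $w$.

Here $\log^*$ is the iterated logarithm. The proof rests on two structural facts. First, each consistent distance is dominated by a combination of sets from $\mathcal F$ with total weight $O(\log t)\,\mathrm{OPT}_w(X)$. Second, any $q$ sets from $\mathcal F$ cut the terminals into almost linearly many classes, which keeps the number of crossings almost logarithmic.

### 3.2 Tightness

**Theorem 2.** For every $\alpha>1$, the graphs of treewidth at most $4+4/(\alpha-1)$ have migration ratio $\Omega_\alpha(\log^2t)$. For $\alpha=1$, the graphs of treewidth two have migration ratio $\Omega(\log t)$. Both bounds hold with $X=V$.

Thus both logarithms in Theorem 1 are needed for approximate decisions, which is the data model of [1, 2].

## 4 Migration on general graph classes

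Without small separators, an excluded minor still gives a polynomial saving over the trivial ratio.

**Theorem 3.** For all $h$ and $\alpha$ there is $\epsilon>0$ such that every graph $G$ without a $K_h$ minor satisfies $\rho_\alpha(G,t)=O_{h,\alpha}(t^{1-\epsilon})$.

Adding lower bounds for grids and cliques gives the classification.

**Theorem 4.** Fix $\alpha\ge1$ and any class $\mathcal G$ of connected graphs.

1. If $\mathcal G$ has bounded treewidth, then $\rho_\alpha(\mathcal G,t)\le(\log t)^{2+o(1)}$.
2. If $\mathcal G$ has unbounded treewidth and some $K_h$ is a minor of no member, then $\sqrt t/2\le\rho_\alpha(\mathcal G,t)\le O(t^{1-\epsilon})$ for some $\epsilon>0$.
3. Otherwise, $(t-1)/2\le\rho_\alpha(\mathcal G,t)\le\alpha(t-1)$.

**Remark 3.** The regime does not depend on the accuracy of the data. If exact shortest paths allow the ratio $o(\sqrt t)$ on a class, then paths that are only $100$-approximate already allow a polylogarithmic ratio, in polynomial time.

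## 5 Further discussion

**Future directions.** Three quantitative gaps remain. For exact paths and bounded treewidth, the ratio lies between $\log t$ and $(\log t)^{2+o(1)}$. For planar graphs, we do not know whether the exponent is $1/2$. We also do not know whether the factor $c_k^{\log^*t}$ is necessary.

**Limitations.** The constants and the degree of the running time grow quickly with $k$. Theorem 3 proves that a randomized rule exists, without an efficient implementation. All lower bounds are worst-case, so they are compatible with good performance under a well-chosen prior. The results concern undirected path-to-tree migration and do not settle the corresponding question for the contagion tasks of [1].

## A Proofs

### A.1 Proof of Lemma 1

(a) Each node of $S_R$ is incident with elements on both sides of some edge leaving $R$, so $|S_R|\le4(k+1)$. List $u$, the edges of the path, and $v$ in order. The first element outside $R$ shares a node of the path with its predecessor. This node lies in $S_R$ and is reached using only edges of $E_R$.

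(b) Consider a cluster with at least two terminals of $Y$. If at most three edges leave it, delete an edge that leaves at most two thirds of these terminals on each side. Each child then has at most four leaving edges. If four edges leave it, delete an edge that divides these four into two pairs. Each child then has three leaving edges. Both choices exist because $\mathcal T$ has maximum degree three and the terminals are leaves. At least one of any two consecutive divisions is of the first kind, which gives the bound on the levels. ∎

### A.2 Proof of Theorem 1

Throughout this subsection, implicit constants depend only on $k$. Colorings *distinguish* a set $Y$ if every two points of $Y$ get different values under at least one of them. We use three lemmas, proved below.

**Lemma 2 (Polynomial bounds).**

(a) There are $t^{O(1)}$ local colorings, and they can be listed in polynomial time.

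(b) There is a constant $a\ge2$ such that $q$ local colorings distinguish at most $(q+1)^a$ terminals.

**Lemma 3 (Domination).** For each $\alpha$-consistent $w$ there are numbers $c_A\ge0$, $A\in\mathcal F$, such that
$$d_w(u,v)\le\sum_{A\text{ separates }u,v}c_A\quad(u,v\in X),\qquad\sum_Ac_A\le(1+\alpha)^{b-1}\,O(\log t)\,\mathrm{OPT}_w(X).$$

**Lemma 4 (Almost linear growth).** Let $g(N)$ be the supremum of $|Y|/(q+1)$ over all $Y\subseteq X$ with $|Y|\le N$ and all lists of $q$ local colorings that distinguish $Y$. Then $g(N)\le2^{O(1+\log^*N)}$.

We also use Haussler's packing lemma [5], in the form established by Chazelle's proof [6].

> Let $\mathcal A$ be a finite multiset of subsets of $Y$, and suppose that no $\Delta+1$ members cut $Y$ into $2^{\Delta+1}$ nonempty classes. If every two points of $Y$ are separated by at least a fraction $\delta>0$ of $\mathcal A$, then some collection of at most $4\Delta/\delta$ members cuts $Y$ into at least $|Y|/2$ nonempty classes.

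By Lemma 2(b), the family $\mathcal F$ satisfies the hypothesis with a constant $\Delta\ge1$. By Lemma 4, any $q$ of its members cut $X$ into at most $g(t)(q+1)$ classes.

Consider the training step with $|Y|=N$, and let $\delta_N$ be the fraction of the total weight that separates the chosen pair. Treat the weights as multiplicities. If $\delta_N>0$, the packing lemma gives $N/2\le g(t)(4\Delta/\delta_N+1)$. Hence $\delta_N\le10\Delta g(t)/N$.

This step multiplies the total weight by $1+\delta_N$. A set that separates $\kappa$ pairs of $\tau$ ends with weight $2^\kappa$, so
$$2^\kappa\le|\mathcal F|\exp\Big(\sum_{N=2}^{|X|}\delta_N\Big).$$
By Lemma 2(a), every set therefore separates $O(g(t)\log t)$ pairs of $\tau$. Lemma 3 now gives
$$w(T)\le\alpha\sum_{uv\in\tau}d_w(u,v)\le\alpha\cdot O(g(t)\log t)\sum_Ac_A\le(1+\alpha)^b\,O\big(g(t)\log^2t\big)\,\mathrm{OPT}_w(X).$$
Lemma 4 gives the stated ratio, and Lemma 2(a) gives the running time. ∎

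#### A.2.1 Proof of Lemma 2

We first show that the common refinement of two convex partitions $\pi,\pi'$ of the same set satisfies
$$|\pi\wedge\pi'|\le(k+1)(|\pi|+|\pi'|).\tag{1}$$
Root a tree decomposition of width at most $k$. The bags meeting the hull of a part form a subtree, which has a top bag. If $A\in\pi$ meets $A'\in\pi'$, their subtrees intersect, so the top bag of one meets the hull of the other. A bag meets at most $k+1$ hulls from each partition. This proves (1).

(a) Natarajan's lemma [7] states that if a family has more than $(nb^2)^d$ maps from an $n$-element set to $\{1,\dots,b\}$, then there are $d+1$ points, each with two designated colors, on which all $2^{d+1}$ combinations occur.

Put $s=2k+3$ and $d=b^2s^2$. Suppose that some set of terminals has more than $(tb^2)^d$ convex colorings. Then $s^2$ of the resulting points have the same two designated colors. Arrange them in an $s\times s$ array. Any row can receive one color while all other rows receive the other, so the rows form a convex partition. The same holds for the columns. Now (1) gives $s^2\le2(k+1)s$, which is false.

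Restrictions of convex colorings are convex, so the convex colorings of each $X_R$ can be listed by adding one terminal at a time. Finally, $\mathcal R$ has $O(t\log t)$ clusters.

(b) The case $q=0$ is trivial. The supports $X_R$ of the $q$ colorings are pairwise nested or disjoint, so they cut $X$ into at most $q+1$ sets. On each such set, every coloring is identically zero or is convex with at most $b$ classes. Combining the colorings in pairs by (1), for $\lceil\log_2q\rceil$ rounds, leaves at most $b(2k+2)^{\lceil\log_2q\rceil}$ classes in each set. This is polynomial in $q$. ∎

#### A.2.2 Proof of Lemma 3

Let $T^*$ be an optimal tree, and put $o(R)=w(T^*\cap E_R)$ and $\Gamma=(1+\alpha)^{b-1}$. Diameters refer to $d_w$. For each $R\in\mathcal R$ we construct a convex partition $\pi_R$ of $X_R$ into at most $b$ parts, each of diameter at most $\Gamma o(R)$.

Group the terminals of $X_R$ by the components of $(V,T^*\cap E_R)$. The diameters of the groups sum to at most $o(R)$. If there are at least two groups, the path in $T^*$ from any group to another uses an edge outside $E_R$. By Lemma 1(a), the component of each group then contains a node of $S_R$. So there are at most $b$ groups.

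While two groups $A,A'$ have intersecting hulls, merge them. Every node of $H(A)$ is within distance $\alpha\operatorname{diam}A$ of $A$, and likewise for $A'$. Hence
$$\operatorname{diam}(A\cup A')\le(1+\alpha)(\operatorname{diam}A+\operatorname{diam}A').$$
Each of the at most $b-1$ merges multiplies the sum of the diameters by at most $1+\alpha$. The result is $\pi_R$. At the root it is $\{X\}$.

For every non-root cluster $R$ with parent $R'$, add $\Gamma o(R')$ to the coefficient of each part of $\pi_R$. Clusters on one level are disjoint, so the coefficients sum to at most $2b\Gamma\cdot O(\log t)\cdot w(T^*)$.

For $u\ne v$, let $R$ be the highest cluster containing $u$ in which the part $A\in\pi_R$ of $u$ omits $v$. It exists because a leaf cluster has at most one terminal, and it is not the root. In the parent $R'$, the two terminals share a part. Thus $d_w(u,v)\le\Gamma o(R')\le c_A$, and $A$ separates $u$ and $v$. ∎

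#### A.2.3 Proof of Lemma 4

The function $g$ is nondecreasing, and Lemma 2(b) gives
$$g(N)\le N^{1-1/a}.\tag{2}$$
Let $\chi_1,\dots,\chi_q$ distinguish a set $Y$ of size $N\ge2$. Order them so that their clusters $R_1,\dots,R_q\in\mathcal R$ have non-increasing size as subtrees of $\mathcal T$. By Lemma 1(b), take a second hierarchy, this time for $Y$, with at most $D=D(N)=O(\log N)$ levels, where $D(\cdot)$ is nondecreasing. Put
$$p=b^2,\qquad C=(b+1)^{pb},\qquad K=K(N)=\big\lceil(8CD^p)^a\big\rceil .$$
We prove that
$$N\le2(2^p+4)\,g(K)\,(q+1).\tag{3}$$
This is immediate if $N\le K$, so assume $N>K$.

**Pieces.** A *piece* is a maximal cluster of the second hierarchy that contains between $1$ and $K$ points of $Y$. The sets $Y_Q=Y\cap X_Q$, over all pieces $Q$, partition $Y$. Each level has at most $N/K$ clusters with more than $K$ points, and every piece is a child of such a cluster. So the number of pieces is $m\le2DN/K$.

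Say that $\chi_i$ *straddles* $Q$ if $Y_Q$ meets both $X_{R_i}$ and its complement. Then $Q$ contains an edge of $\mathcal T$ leaving $R_i$, so $\chi_i$ straddles at most four pieces.

Say that $\chi_i$ is *new* on $Q$ if $Y_Q\subseteq X_{R_i}$ and $\chi_i|_{Y_Q}\ne\chi_j|_{Y_Q}$ for all $j<i$. Let $n_i$ be the number of pieces on which $\chi_i$ is new.

The first coloring that distinguishes two given points of $Y_Q$ either straddles $Q$ or is new on $Q$. Applying the definition of $g(K)$ to each piece gives
$$N\le g(K)\Big(\sum_in_i+4q+m\Big).\tag{4}$$

**Combs.** A *comb* is a sequence $(U_1,\dots,U_p)$ of disjoint clusters of the second hierarchy such that $U_p$ is a piece and every other member is the sibling of a cluster containing $U_p$. There are at most $mD^{p-1}$ combs. A coloring *owns* a comb if every $U_\ell$ contains a piece on which the coloring is new.

*Claim 1. The coloring $\chi_i$ owns at least $n_i-2^{p-1}$ combs.*

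Take at least $2^{p-1}$ pieces on which $\chi_i$ is new. Both children of their lowest common ancestor contain some of them. Let $U_1$ be a child containing at most half, and continue with the pieces in the other child. After $p-1$ steps at least one piece remains, and we take it as $U_p$. This gives an owned comb. Now discard the piece $U_p$ and repeat while at least $2^{p-1}$ new pieces remain. The resulting combs have different last members.

*Claim 2. Each comb has at most $C$ owners.*

The *signature* of an owner records, for each node of $S_{U_1}\cup\dots\cup S_{U_p}$, the nonzero color whose hull contains that node, or that there is none. Convexity makes this well defined. There are at most $C$ signatures, so it suffices to show that two owners $\chi_j,\chi_i$ with $j<i$ have different signatures.

Both $R_i$ and $R_j$ meet $U_1$ and $U_2$, so both contain the path of $\mathcal T$ between $U_1$ and $U_2$. Intersecting clusters of $\mathcal R$ are nested, and our ordering gives $R_i\subseteq R_j$.

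Since $\chi_i$ is new on a piece in each $U_\ell$, there is a terminal $u_\ell\in X_{U_\ell}$ at which $\chi_i$ and $\chi_j$ take different nonzero values. There are fewer than $p$ ordered pairs of different colors. Hence, for some $\ell\ne\ell'$ and some colors $c\ne c'$,
$$\chi_i(u_\ell)=\chi_i(u_{\ell'})=c,\qquad\chi_j(u_\ell)=\chi_j(u_{\ell'})=c'.$$
By Lemma 1(a), the sample path between $u_\ell$ and $u_{\ell'}$ contains a node of $S_{U_\ell}$. At this node the signature of $\chi_i$ is $c$ and that of $\chi_j$ is $c'$. This proves the claim.

**Recursion.** The two claims give $\sum_in_i\le2^pq+CmD^{p-1}$. Substituting into (4) and using $m\le2DN/K$, we get
$$N\le(2^p+4)\,g(K)\,q+4CD^p\,\frac{g(K)}K\,N .$$
By (2) and the choice of $K$, the last term is at most $N/2$. This proves (3).

Since $K(\cdot)$ is nondecreasing, (3) gives $g(N)\le2(2^p+4)\,g(K(N))$. Moreover, $K(N)$ is bounded by a polynomial in $\log N$, so $K(K(N))\le\log_2N$ for all $N$ above a constant. After $O(\log^*N)$ applications of the recursion the argument is below that constant, and (2) finishes the proof. ∎

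### A.3 Proof of Theorem 2

All our lower bounds use the following observation.

**Lemma 5.** Let $|X|\le t$. Let $w$ be a finitely supported random cost vector that is always $\alpha$-consistent with one fixed sample, and put $\bar w=\mathbb E[w]$. Then
$$\rho_\alpha(G,t)\cdot\mathbb E[\mathrm{OPT}_w(X)]\ge\mathrm{OPT}_{\bar w}(X).$$

*Proof.* The output $T$ of a rule is independent of $w$, so $\mathbb E[w(T)]=\mathbb E[\bar w(T)]\ge\mathrm{OPT}_{\bar w}(X)$. ∎

**The graph.** Let $\alpha>1$, let $M$ be the least even integer with $M\ge4/(\alpha-1)$, and let $L\ge1$. Start with a *base path* on the points $j/M^L$ of $[0,1]$. Consider all intervals $I=[jM^{-i},(j+1)M^{-i}]\subseteq[0,1]$ with $0\le i<L$. The *portals* of $I$ are the $M+1$ endpoints of its $M$ equal subintervals.

For each $I$, add a forest $F_I$ whose nodes are the binary strings of lengths $1,\dots,L$. Join each string to its one-letter extensions and to all portals of $I$. Let $X=V$, and note that $|V|\le(4M)^L$.

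The portal sets, arranged by inclusion of the intervals, form a tree decomposition of the base path. Attach to the bag of $I$ a width-one decomposition of $F_I$, with the portals of $I$ added to every bag. This shows that the treewidth is at most $M+2\le4+4/(\alpha-1)$.

**The costs.** Draw a uniform binary string $\sigma$ of length $L$. Place a node of $F_I$ at the right end of $I$ if it is a prefix of $\sigma$, and at the left end otherwise. Base nodes keep their positions. The cost of an edge is the distance between the positions of its ends.

Then $d_w(u,v)$ is at least the distance between the positions of $u$ and $v$. In particular, a path with monotone positions is shortest. Also $\mathrm{OPT}_w(V)\le1$, because every string has a zero-cost edge to the base path.

**The sample.** The *range* of a node is $I$ if it belongs to $F_I$, and its own position if it is a base node. Let $u\ne v$ have ranges $I$ and $J$. Up to exchanging $u$ and $v$, one of the following cases applies.

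1. *We have $\max I\le\min J$.* Go from $u$ to $\max I$, along the base path to $\min J$, and then to $v$. The positions are monotone.
2. *Both nodes lie in $F_I$.* If one is a prefix of the other, use the path in $F_I$. Otherwise go through $\min I$; in this case at most one of the two nodes is at the right end. Either way the positions are monotone.
3. *The range $J$ lies in one of the $M$ subintervals $I'$ of $I$.* Suppose that $I'$ is in the left half of $I$, the other case being its mirror image. Go from $u$ to the portal $\min I'$, along the base path to $\min J$, and then to $v$. If $u$ is at the left end of $I$, the positions are monotone. Otherwise the positions of $u$ and $v$ are at least $|I|/2$ apart, and the path exceeds their distance by at most $2|I|/M$. Its stretch is at most $1+4/M\le\alpha$.

The sample does not depend on $\sigma$, and $w$ is always $\alpha$-consistent with it.

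**The mean costs.** A string of length $\ell$ in $F_I$ is at the right end with probability $2^{-\ell}$. Its edges to portals and to its parent have mean cost at least $2^{-\ell}|I|$. Its edges to children have mean cost $2^{-\ell-1}|I|$. Root any spanning tree at a base node, and assign to each string its edge toward the root. This gives
$$\mathrm{OPT}_{\bar w}(V)\ge\sum_I\sum_{\ell=1}^L2^\ell\cdot2^{-\ell-1}|I|=\frac{L^2}2 .$$
Lemma 5 with $L=\lfloor\log_{4M}t\rfloor$ proves the first statement.

**Exact paths.** Take the binary tree on the strings of lengths $0,\dots,L$, and add one node $z$ adjacent to all strings. This graph has $2^{L+1}$ nodes and treewidth two. Place the prefixes of $\sigma$ at $1$ and all other nodes at $0$, and define the costs as before.

Route a string to $z$ directly, prefix-related strings along the tree, and other pairs through $z$. All these paths are shortest, and $\mathrm{OPT}_w(V)\le1$. The same count as above gives $\mathrm{OPT}_{\bar w}(V)\ge L/2$, so Lemma 5 proves the second statement. ∎

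### A.4 Proof of Theorem 3

Fix $\mathcal P$ and $X$. Call a distance $d_w$ *normalized* if $w$ is $\alpha$-consistent and $\mathrm{OPT}_w(X)\le1$. Only consistency on pairs of terminals is used below. Let $\mathcal K$ be the convex hull of the restrictions of normalized distances to $X$.

**Lemma 6.** There is $c=c(h,\alpha)\ge2$ with the following property. If $\bar d\in\mathcal K$ and $Y\subseteq X$ consists of $N\ge2$ points at pairwise $\bar d$-distance at least $r>0$, then $N\le(2/r)^c$.

Given $\bar d\in\mathcal K$, repeatedly record a closest pair among the remaining terminals and delete one of its ends. By Lemma 6, this gives a spanning tree $\tau$ on $X$ with
$$\sum_{uv\in\tau}\bar d(u,v)\le\sum_{N=2}^t2N^{-1/c}\le4t^{1-1/c}.$$
There are finitely many trees, so such a tree also exists for each point of the closure of $\mathcal K$, which is compact and convex. The minimax theorem gives one distribution over trees whose expected length is at most $4t^{1-1/c}$ for every normalized distance.

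Replacing pairs by their sample paths loses a factor of at most $\alpha$. Scaling $w$ gives $\rho_\alpha(G,t)\le4\alpha t^{1-1/c}$. If $\mathrm{OPT}_w(X)=0$, all these paths have cost zero. ∎

#### A.4.1 Proof of Lemma 6

We adapt the separating-tree method of [9], with the Pajor-type counting that is also used in [10]. A *split* is an ordered pair of terminal sets with disjoint hulls. A nonempty set $Z$ *shatters* a set of splits if, for every choice of one side from each split, some point of $Z$ lies in all chosen sides.

**Step 1: no $2h$ splits are shattered.** Suppose that $\sigma_1,\dots,\sigma_h,\sigma'_1,\dots,\sigma'_h$ are shattered. For $i\ne j$, choose a terminal $z_{ij}$ on the first sides of $\sigma_i,\sigma'_i,\sigma'_j$ and on the second sides of all the other splits. Put $Z_i=\{z_{ij}:j\ne i\}$.

The splits $\sigma_i$ show that the connected sets $H(Z_i)$ are pairwise disjoint. The split $\sigma'_\ell$ shows that the sample path between $z_{ij}$ and $z_{ji}$ avoids $H(Z_\ell)$ when $\ell\notin\{i,j\}$. The paths of two different unordered pairs are disjoint, as shown by $\sigma'_\ell$ for an index $\ell$ in exactly one of the pairs. These hulls and paths form a $K_h$ minor, a contradiction.

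**Step 2: a small family of splits.** Normalized distances are at most $1$ on $X$, so $r\le1$. By Hoeffding's inequality and a union bound, there are normalized distances $d_1,\dots,d_q$, with $q=O(r^{-2}\log N)$, whose average is at least $r/2$ on every pair of distinct points of $Y$.

For each $d_i$ and each $0<\eta\le1$, the set $X$ can be partitioned into at most $3/\eta$ sets of diameter at most $\eta$. To see this, cut a walk around an optimal tree, which has length at most $2$, into segments of length $\eta$.

Put $\lambda=14\alpha$ and $\eta_j=(r/8)\lambda^{-j}$. Choose $J=O_\alpha(\log(2/r))$ such that
$$2^Jr/8>\ln(3/\eta_J).\tag{5}$$
For each $i$, choose a set $W_i$ of at most $3/\eta_J$ terminals such that every terminal is within $d_i$-distance $\eta_J$ of $W_i$. Let $\mathcal S$ consist of all splits whose two sides are closed $d_i$-balls in $X$ of radius $2\eta_j$ with centers in $W_i$, for some $i\le q$ and $1\le j\le J$. Then
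$$|\mathcal S|\le qJ(3/\eta_J)^2\le(2/r)^{O_\alpha(1)}\log N.\tag{6}$$

**Step 3: dividing a set.** Let $Z\subseteq Y$ have size $n\ge2$. We find nonempty sets $Z_1,\dots,Z_s\subseteq Z$ and balls $B_\ell\supseteq Z_\ell$ such that
$$(B_\ell,B_{\ell'})\in\mathcal S\ \text{ for }\ell\ne\ell',\qquad\sum_\ell\sqrt{|Z_\ell|}>\sqrt n.\tag{7}$$
For independent uniform $u,v\in Z$, some $d_i$ has $\mathbb E[d_i(u,v)]\ge r/4$. Hence $\Pr[d_i(u,v)>\eta_0]\ge r/8$. Fix this $i$, and define
$$Z(u,\eta)=\{v\in Z:d_i(u,v)\le\eta\},\qquad\Phi(\eta)=\frac1n\sum_{u\in Z}\ln\frac n{|Z(u,\eta)|}.$$
The inequality $\ln(1/x)\ge1-x$ gives $\Phi(\eta_0)\ge r/8$. Also, $\Phi(\eta)$ is at most the entropy of any partition of $Z$ into sets of diameter at most $\eta$, so $\Phi(\eta_J)\le\ln(3/\eta_J)$. By (5), $\Phi$ cannot double at every step. Thus some $\eta=\eta_j$ with $1\le j\le J$ satisfies $\Phi(\eta)<2\Phi(\lambda\eta)$.

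Order $Z$ uniformly at random, and select $u$ if it comes first in $Z(u,\lambda\eta)$. Selected points are more than $\lambda\eta$ apart. By Jensen's inequality,
$$\mathbb E\sum_{u\text{ selected}}\sqrt{|Z(u,\eta)|}=\sum_{u\in Z}\frac{\sqrt{|Z(u,\eta)|}}{|Z(u,\lambda\eta)|}\ge\sqrt n\,e^{\Phi(\lambda\eta)-\Phi(\eta)/2}>\sqrt n .$$
Fix a selection $u_1,\dots,u_s$ whose sum exceeds $\sqrt n$, and put $Z_\ell=Z(u_\ell,\eta)$. Let $B_\ell$ be the ball of radius $2\eta$ around a point of $W_i$ within $\eta_J$ of $u_\ell$.

The ball $B_\ell$ contains $Z_\ell$, has diameter at most $4\eta$, and lies within $3\eta$ of $u_\ell$. Its hull therefore lies within $(3+4\alpha)\eta\le\lambda\eta/2$ of $u_\ell$. So the hulls are pairwise disjoint, which proves (7). Note that (7) forces $s\ge2$, so each $Z_\ell$ is a proper subset of $Z$.

**Step 4: counting.** Let $f(Z)$ be the number of subsets of $\mathcal S$ shattered by $Z$, including the empty set. We claim that $f(Z)\ge\sum_\ell f(Z_\ell)$.

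Suppose that $Z_\ell$ shatters $F$, and let $\ell_0$ be the least index for which $Z_{\ell_0}$ shatters $F$. Map $(\ell,F)$ to $F$ if $\ell=\ell_0$, and to $F\cup\{(B_{\ell_0},B_\ell)\}$ otherwise. The image is shattered by $Z$. Each $Z_\ell$ meets only one of the balls $B_1,\dots,B_s$, so $F$ contains no split formed by two of them. The map is therefore injective, which proves the claim.

A singleton has $f\ge1$, so induction and (7) give $f(Z)\ge\sqrt{|Z|}$. By Step 1,
$$\sqrt N\le f(Y)\le(|\mathcal S|+1)^{2h}.$$
Together with (6) and $(\log N)^{2h}=O_h(N^{1/4})$, this gives $N\le(2/r)^c$. ∎

### A.5 Proof of Theorem 4

The upper bounds in parts 1 and 2 are Theorems 1 and 3. For part 3, join one terminal to each of the others by its sample path. Each such path costs at most $\alpha\,\mathrm{OPT}_w(X)$.

The lower bounds below use exact shortest paths, so they hold for every $\alpha\ge1$.

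**Grids.** Let $s=\lfloor\sqrt t\rfloor$. Take the $s\times s$ grid, with all nodes as terminals and with L-shaped sample paths. With equal probability, give cost $1$ to the horizontal edges and $0$ to the vertical edges, or the reverse. The sample paths are always shortest, and the optimum is always $s-1$. Every mean cost is $1/2$. Lemma 5 gives the ratio
$$\frac{(s^2-1)/2}{s-1}=\frac{s+1}2\ge\frac{\sqrt t}2 .$$

**Cliques.** In $K_t$, let all nodes be terminals and let each sample path be a single edge. Draw a uniformly random cut, and give cost $1$ to its edges and $0$ to the others. Every edge is a shortest path, the optimum is at most $1$, and every mean cost is $1/2$. Lemma 5 gives the ratio $(t-1)/2$.

**Minors.** Suppose that a connected graph $G$ has one of these graphs, $G_0$, as a minor. Extend the branch sets to a partition of $V$ into connected sets, and choose one terminal in each. Give cost $0$ to a spanning tree of each branch set. For each edge of $G_0$, give its cost to one corresponding edge of $G$. Give all remaining edges the cost $|E(G_0)|$.

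The sample paths of $G_0$, completed inside the zero-cost trees, give shortest paths between all nodes of $G$. The optimum is unchanged, both for each outcome and for the mean costs. So the lower bound carries over to $G$.

By the grid theorem [11], a class of unbounded treewidth has every grid as a minor of some member. In part 3, every clique is a minor of some member. This proves both lower bounds. ∎

## B Related works

**Task migrations.** The problem comes from [1], and the closest work is [2], which proposes large-margin methods for migrations between paths and trees. Its approximation theorem concerns the best predictor in a random hypothesis space, whose required dimension depends on the divergence between the prior and the true model. The generalization bound of [1] is stated in terms of an empirical risk for the target task. Our bounds concern what the source decisions themselves determine.

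**Shortest-path structure.** Bodwin [12] and Cizma and Linial [13, 14] study which path systems arise from edge weights, exactly or approximately. Bernstein, Bodwin and Wein [15] study how large such weights must be. These works ask for one suitable weight vector, whereas Problem 1 asks for one solution that suits all of them.

**Network design with missing information.** Oblivious network design [16] is given the metric but not the demands. Query algorithms for Steiner tree [17] may read numerical distances. A gap between $\log n$ and $\sqrt n$ also appears for tour lengths of pattern-avoiding point sets [18], where the coordinates are known.

**Techniques.** Reweighting [4], the packing lemma [5, 6] and separating trees [9] are established tools. The comb count in Lemma 4 is similar in spirit to stabbing interval chains [8]. Obtaining clique minors from disjoint hulls goes back to Duchet and Meyniel [19]. The root-to-leaf sets in Theorem 2 are a known source of logarithmic crossing numbers [20]. To our knowledge, Lemmas 3, 4 and 6, the squared-logarithmic lower bound and the resulting classification are new.
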